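# DIMENSION THRESHOLD FOR OPTIMALITY OF THE MONTE CARLO METHOD FOR BOUNDED RANDOM MONOTONE SET VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the expectation of a random maximal monotone mapping on $\mathbb R^n$, with values in the unit ball, by a convex combination of $\nu$ of its realizations. The error is the graph distance localized to the unit ball. Realizations and weights may be chosen with full knowledge of the mapping and its distribution. We prove that independent sampling has the optimal worst case order if and only if $n\ge6$. In these dimensions the order is $\min\{1,\sqrt{(n/\nu)\ln(2+\nu/n)}\}$, with absolute constants, and the subdifferential of one random convex function attains it for all $\nu$. For $n=5$ the optimal order is $\nu^{-1/2}$, so that sampling loses a factor $\sqrt{\ln\nu}$. For $n\le4$ sampling loses a power of $\nu$; the exact power is not determined for $n=2,3,4$.

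**Keywords:** random set-valued mapping, monotone mapping, graph distance, Monte Carlo method, scenario selection, lower bound, discrepancy.

## 1. Introduction

A concentration inequality tells how many independent scenarios suffice to replace an expectation by an average. It leaves open whether fewer scenarios, carefully chosen and weighted, would do equally well. We consider this question for the distance between graphs of set valued mappings.

Norkin and Wets (2012, Theorem 5.1) bound this distance for a discrete distribution. Their bound has order $\nu^{-1/2}$ times the square root of the sum of the squared norms of all possible realizations, and they ask for extensions to general distributions. Boundedness alone gives no rate. Indeed, let $\xi$ be uniform on $\{1,\dots,2\nu\}$, and let $S(\xi,x)$ be the indicator of $\xi\in F(x)$, where $F(x)$ runs through all $\nu$-element subsets as $x$ varies. The expectation is identically $1/2$, but every combination of $\nu$ realizations vanishes somewhere. We therefore assume monotonicity, as in convex stochastic programs and monotone variational inequalities.

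For subdifferentials, Davis and Drusvyatskiy (2022) obtained a graphical rate of order $\sqrt{n\ln\nu/\nu}$. The uniform distance need not tend to zero (Tian and Royset, 2025). For bounded monotone mappings, Areces *et al.* (2026) obtained the order $\sqrt{n/\nu}$ for a different criterion, the residual at one randomly perturbed solution. These works concern independent samples. When scenarios may be selected, discrepancy theory improves on $\nu^{-1/2}$ by a power of $\nu$ in every fixed dimension for sums of segments (Matoušek, 1996) and for gradients of the ridge functions $\max\{0,\langle\omega,x\rangle+b\}$ (Siegel, 2023). One might expect the same for general monotone mappings.

Our main result is that such an improvement exists exactly in dimensions $n\le4$. For $n\ge6$ we construct a random convex function for which no choice of scenarios and weights gains more than an absolute constant over independent sampling, at any sample size. In particular, in these dimensions neither the factor $\sqrt n$ nor the logarithm can be removed from the known rate. In the opposite direction, every random maximal monotone mapping with values in the unit ball admits $\nu$ weighted scenarios with localized graph error $O(\nu^{-(n+3)/(3n+1)})$. This is better than worst case sampling for $n\le5$, and it is sharp for $n=1$ and $n=5$.

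We pass from sums of signs and vectors (Section 2) to sample averages of mappings (Section 3), and then to lower bounds (Section 4). Section 5 constructs coverings adapted to a monotone mapping, and Section 6 derives the upper bound from them.

## 2. Inequalities for sums of random vectors and signs

Throughout, $|\cdot|$ is the Euclidean norm and $B$ is the closed unit ball of $\mathbb R^n$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 2–4 they are absolute. We use three known results.

**2.1 Theorem** (a case of the bounded differences inequality, (McDiarmid, 1989)). Let $s_1,\dots,s_\nu$ be iid random vectors in $B$. Then for all $t>0$
$$\mathbf P\Big\{\Big|\frac1\nu\sum_i s_i-\mathbf Es_1\Big|>\frac{1+\sqrt{2t}}{\sqrt\nu}\Big\}\le e^{-t}.$$

**2.2 Theorem** (partial coloring, (Lovett and Meka, 2015)). Let finitely many $v_j\in\mathbb R^m$ and $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le m/16$. Then there is $\chi\in[-1,1]^m$ such that $|\langle\chi,v_j\rangle|\le\lambda_j|v_j|$ for all $j$, and $|\chi_i|=1$ for at least $m/2$ indices.

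The original statement has $|\chi_i|\ge1-\delta$ with arbitrarily small $\delta$. The form above follows by compactness.

**2.3 Theorem** (the $\varepsilon$-net theorem, see (Matoušek, 2002, Section 10.2)). Consider a family of subsets of a finite probability space, of Vapnik–Chervonenkis dimension at most $d$, where $d\ge2$. For $0<\eta\le1/2$, some set of at most $Cd\eta^{-1}\ln\eta^{-1}$ points meets every member of probability at least $\eta$.

The next two lemmas are variants of familiar estimates for random sign matrices; compare (Litvak *et al.*, 2005).

**2.4 Lemma** (lower bound for a tail). Let $1\le L\le s$ be integers, let a vector $y$ have at least $s$ coordinates of modulus one, and let $\sigma$ be a vector of independent uniform signs. Then
$$\mathbf P\{\langle\sigma,y\rangle\ge\sqrt{Ls}/3\}\ge22^{-L}.$$

*Proof.* Among these coordinates take $L$ disjoint blocks of size $k=\lfloor s/L\rfloor\ge s/(2L)$. The contribution $Z$ of a block is symmetric, with $\mathbf EZ^2=k$ and $\mathbf EZ^4\le3k^2$. The Paley–Zygmund inequality gives $\mathbf P\{Z\ge\sqrt k/2\}\ge3/32>1/11$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. Use independence and $L\sqrt k/2\ge\sqrt{Ls}/3$. ∎

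**2.5 Lemma** (test sets). There is an absolute $C_0\ge2$ with the following property. For integers $1\le L\le s$ there is a family $\mathcal F_{s,L}$ of at most $sC_0^L$ subsets of $\{1,\dots,2s\}$, closed under complementation, such that every $y\in\mathbb R^{2s}$ with at least $s$ coordinates equal to $-1$ satisfies
$$\sum_{j\in F}y_j-\sum_{j\notin F}y_j\ge\sqrt{Ls}/3\quad\text{for some }F\in\mathcal F_{s,L}.$$

*Proof.* Half-spaces in $\mathbb R^{2s}$ have Vapnik–Chervonenkis dimension $2s+1$. Apply Theorem 2.3 to their traces on $\{-1,1\}^{2s}$ with $\eta=22^{-L}$. By Lemma 2.4, the resulting set of sign vectors meets $\{\sigma:\langle\sigma,y\rangle\ge\sqrt{Ls}/3\}$ for every admissible $y$. Take the sets $\{j:\sigma_j=1\}$ and their complements. ∎

## 3. Concentration inequality for sample averages of random monotone mappings

Denote by $\mathcal M_n$ the class of maximal monotone mappings $S:\mathbb R^n\rightrightarrows\mathbb R^n$ with values in $B$. Subdifferentials of convex 1-Lipschitz functions belong to it. Its members are upper semicontinuous and have nonempty compact convex values everywhere, and the class is closed under convex combinations. The resolvent $J_S=(I+S)^{-1}$ is single valued and nonexpansive on $\mathbb R^n$. For these facts see (Rockafellar and Wets, 1998, Chapter 12).

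Assume that

(i) $\xi$ has an arbitrary distribution $\mathbf P$ on a measurable space $\Xi$;

(ii) $S(\xi,\cdot)\in\mathcal M_n$ for every $\xi$;

(iii) $S(\cdot,x)$ is measurable for every $x$.

The expectation $\mathbf ES(x)$ is the set of means of measurable selections of $S(\cdot,x)$. It also belongs to $\mathcal M_n$. Indeed, it is monotone and has nonempty compact convex values, whose support functions are upper semicontinuous in $x$ by Fatou's lemma. If $(x,y)$ is monotonically related to its graph, testing at $x+te$ and letting $t\downarrow0$, for each direction $e$, gives $y\in\mathbf ES(x)$.

Let $\Delta(U,V)=\sup_{u\in U}\inf_{v\in V}|u-v|$. Define the localized graph distance and the resolvent distance by
$$\mathbf H_B(S,S')=\max\{\Delta(\operatorname{gph}S|_B,\operatorname{gph}S'),\ \Delta(\operatorname{gph}S'|_B,\operatorname{gph}S)\},$$
$$\mathbf R(S,S')=\sup_{|z|\le2}|J_Sz-J_{S'}z|.$$
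On $\mathcal M_n$ we have
$$\mathbf H_B\le\sqrt2\,\mathbf R,\qquad\mathbf R\le2.\tag{3.1}$$
For the first inequality, compare $(x,y)\in\operatorname{gph}S|_B$ with $(J_{S'}z,z-J_{S'}z)$, where $z=x+y$. We prove lower bounds for $\mathbf H_B$ and upper bounds for $\mathbf R$, so the rates hold for both. When $S=\partial f$, the point $J_{\mathbf ES}z$ solves the stochastic program $\min_x\{\mathbf Ef(\xi,x)+|x-z|^2/2\}$.

A *$\nu$-point rule* is a mapping
$$Q(x)=\sum_{i=1}^\nu w_iS(\xi_i,x),\qquad\xi_i\in\Xi,\quad w_i\ge0,\quad\sum_iw_i=1.$$
We write $w(F)=\sum_{i:\xi_i\in F}w_i$. Independent scenarios with equal weights give the sample average $S^\nu$. The two quantities to be compared are
$$\mathrm{OPT}_n(\nu)=\sup_S\inf_Q\mathbf H_B(Q,\mathbf ES),\qquad\mathrm{MC}_n(\nu)=\sup_S\mathbf E\,\mathbf H_B(S^\nu,\mathbf ES).$$
The suprema run over all random mappings satisfying (i)–(iii), and outer expectations are understood where needed. Clearly $\mathrm{OPT}_n\le\mathrm{MC}_n$. Put
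$$r_n(\nu)=\min\Big\{1,\sqrt{\frac n\nu\ln\Big(2+\frac\nu n\Big)}\Big\}.$$

The following bound is essentially that of (Davis and Drusvyatskiy, 2022), stated for monotone mappings.

**3.1 Theorem.** Under (i)–(iii), for all $n,\nu\ge1$ and $t>0$,
$$\mathbf P\{\mathbf R(S^\nu,\mathbf ES)>Cr_n(\nu)+\sqrt{2t/\nu}\}\le e^{-t}.$$
Consequently $\mathrm{MC}_n(\nu)\le Cr_n(\nu)$.

*Proof.* Given $z$, put $x=J_{\mathbf ES}z$ and take a selection $s_z$ of $S(\cdot,x)$ with mean $z-x$. Every rule satisfies $x=J_Q(x+\sum_iw_is_z(\xi_i))$. Hence
$$|J_Qz-J_{\mathbf ES}z|\le\Big|\sum_iw_is_z(\xi_i)-\mathbf Es_z\Big|.\tag{3.2}$$
Let $\delta=\sqrt{n/\nu}$, and take a $\delta$-net of $2B$ with at most $(1+4/\delta)^n$ points. Apply Theorem 2.1 at each of them, with $t+n\ln(1+4/\delta)$ in place of $t$. Passing from the net to $2B$ adds at most $2\delta$. If $r_n(\nu)=1$, use (3.1). ∎

## 4. Lower bounds for weighted sums of random subdifferential mappings

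We encode events by small caps of the ball. Caps are used in this way for the entropy of convex sets (Dudley, 1974) and for stochastic convex optimization in high dimension (Feldman, 2016).

**4.1 Lemma** (encoding of events). Let $n\ge2$. Let $F_k\subset\Xi$ be finitely or countably many events, and let $\varepsilon_k>0$ satisfy
$$\sum_k(8\varepsilon_k)^{(n-1)/2}\le1.\tag{4.1}$$
There are unit vectors $v_k$ such that the convex 1-Lipschitz function
$$f(\xi,x)=\max\Big\{0,\sup_{k:\,\xi\in F_k}f_k(x)\Big\},\qquad f_k(x)=\langle v_k,x\rangle-1+2\varepsilon_k,\tag{4.2}$$
equals $\mathbf 1_{F_k}(\xi)f_k(x)$ on $U_k=\{x:|x-v_k|<\varepsilon_k\}$. For $S=\partial f$ and every rule, even one with arbitrary real weights,
$$\mathbf H_B(Q,\mathbf ES)\ge\sup_k\min\{\varepsilon_k,\ |w(F_k)-\mathbf P(F_k)|\}.\tag{4.3}$$

*Proof.* A spherical cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\phi$. Thus a cap $\{v:\langle v,v_l\rangle>1-4\varepsilon_l\}$ has measure at most $\frac12(8\varepsilon_l)^{(n-1)/2}$. Arrange the $\varepsilon_k$ in nonincreasing order. By (4.1), each $v_k$ can be chosen outside the caps of its predecessors. Then
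$$\langle v_k,v_l\rangle\le1-4\max\{\varepsilon_k,\varepsilon_l\},\qquad k\ne l.$$
On $U_k$ we therefore have $f_k>0$, and $f_l<0$ for $l\neq k$. It follows that $Q$ and $\mathbf ES$ are constant on $U_k$, with values $w(F_k)v_k$ and $\mathbf P(F_k)v_k$. The graph points above $v_k$ give (4.3). ∎

With equal depths $\varepsilon\approx\nu^{-1/2}$, the lemma accommodates about $\nu^{(n-1)/4}$ events. Lemma 2.5 uses about $\nu$ events to defeat all $\nu$-point rules, and a slightly higher power of $\nu$ to gain a logarithm. This is the origin of the threshold.

**4.2 Theorem.** For each $n\ge6$ there is a random convex 1-Lipschitz function $f(\xi,\cdot)$ on $\mathbb R^n$, with $\xi$ uniform on $[0,1)$, such that $S=\partial f$ satisfies
$$\mathbf H_B(Q,\mathbf ES)\ge c\,r_n(\nu)$$
for every $\nu\ge1$ and every $\nu$-point rule $Q$. The same holds for arbitrary real weights.

*Proof.* Put $\kappa=1/(96\ln(2C_0))$. For $s=1,2,4,\dots$ let
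$$L_s=\min\{s,\lceil\kappa n\ln(2+s/n)\rceil\}.$$
Divide $[0,1)$ into $2s$ equal intervals, and regard each member of $\mathcal F_{s,L_s}$ as a union of these intervals. Assign to each of these events the depth $\gamma\sqrt{L_s/s}$, with $\gamma\le1/12$ to be chosen.

The events with a given $s$ contribute to the sum (4.1) at most
$$(8\gamma)^{(n-1)/2}\,L_sC_0^{L_s}\,(L_s/s)^{(n-5)/4}.$$
Writing $t=s/n$, we have
$$L_sC_0^{L_s}\le(2C_0)^{L_s}\le2C_0(2+t)^{n/96},\qquad\frac{L_s}s\le\min\Big\{1,\frac{2\ln(2+t)}t\Big\}\le\frac C{\sqrt{2+t}}.$$
Since $L_s/s\le1$ and $(n-5)/4\ge n/24$, the contribution is at most $(8\gamma)^{(n-1)/2}C^n(2+t)^{-n/96}$. Moreover,
$$\sum_{s=1,2,4,\dots}(2+s/n)^{-n/96}\le\sum_{s=1,2,4,\dots}(n/s)^{1/16}\le Cn^{1/16}.$$
So (4.1) holds for all these events together if the absolute constant $\gamma$ is small enough. Let $f$ be given by Lemma 4.1.

Given $\nu$, choose a power of two with $\nu\le s<2\nu$. At least $s$ of the $2s$ intervals $I_j$ contain no scenario of $Q$. Apply Lemma 2.5 to $y_j=2s\,w(I_j)-1$. For the resulting event or its complement,
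$$|w(F)-\mathbf P(F)|\ge\tfrac1{12}\sqrt{L_s/s}.$$
By (4.3), the error is at least $\gamma\sqrt{L_s/s}\ge\gamma\sqrt{\kappa/2}\,r_n(\nu)$. ∎

If $\nu$ is fixed in advance, one value of $s$ suffices. The example is then a uniform distribution on fewer than $4\nu$ polyhedral functions.

**4.3 Theorem.** For $1\le n\le5$ and all $\nu\ge1$ we have $\mathrm{OPT}_n(\nu)\ge c\,\nu^{-4/(n+3)}$.

*Proof.* For $n=1$ take $S(\xi,x)=\partial\max\{0,x-\xi\}$ with $\xi$ uniform on $[0,1]$. Every rule is constant on some open subinterval of length $1/(\nu+1)$. The expectation is 1-Lipschitz and equals $x$ there. This gives the claim.

For $2\le n\le5$ we place copies of (4.2) on concentric spheres. Put
$$s=\lceil\nu^{2(n-1)/(n+3)}\rceil\le\nu,\qquad M=\lceil\nu/s\rceil,\qquad\varepsilon=\gamma s^{-2/(n-1)}.$$
Then $\nu\le Ms\le2\nu$ and $M\varepsilon\le2\gamma$. For a small absolute $\gamma$, Lemma 4.1 applies to the family $\mathcal F_{s,1}=\{F_k\}$ on $\{1,\dots,2s\}$, with all depths equal to $\varepsilon$. Define
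$$g_j(x)=\max\{f(j,x)/2,\ |x|-1-\varepsilon\}.$$
This convex 1-Lipschitz function equals $f(j,x)/2$ on each $U_k$. It vanishes for $|x|\le1-2\varepsilon$ and equals $|x|-1-\varepsilon$ for $|x|\ge1+4\varepsilon$.

Let $\rho_m=(1+8\varepsilon)^{-m}$ for $0\le m<M$. For small $\gamma$ all $\rho_m\ge1/2$. Let $\xi=(m,j)$ be uniform on the $2Ms$ pairs, and let $S(\xi,\cdot)$ be the subdifferential of $\rho_mg_j(\cdot/\rho_m)$.

Given a rule, choose $m$ such that at most $s$ of its scenarios have first index $m$. On $\rho_mU_k$, the mapping $S((m',j),\cdot)$ equals $0$ if $m'<m$, equals $x/|x|$ if $m'>m$, and equals $\frac12\mathbf 1_{F_k}(j)v_k$ if $m'=m$. Put $y_j=2Ms\,w(\{(m,j)\})-1$. Then
$$Q(\rho_mv_k)-\mathbf ES(\rho_mv_k)=\Big(\beta+\frac1{4Ms}\sum_{j\in F_k}y_j\Big)v_k,$$
where $\beta$ does not depend on $k$. By Lemma 2.5, the coefficients for some complementary pair differ by at least $\sqrt s/(12Ms)$. One of them therefore has modulus at least $\sqrt s/(48\nu)$.

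The mapping $\mathbf ES$ is 3-Lipschitz on the ball $\rho_mU_k$, whose radius is at least $\varepsilon/2$. Hence
$$\mathbf H_B(Q,\mathbf ES)\ge\min\{\varepsilon/2,\ \sqrt s/(192\nu)\}\ge c\,\nu^{-4/(n+3)}.\qquad∎$$

**4.4 Theorem.** For all $n\ge2$ and $\nu\ge1$ we have $\mathrm{MC}_n(\nu)\ge c\,r_n(\nu)$. Also $\mathrm{MC}_1(\nu)\ge c\,\nu^{-1/2}$.

*Proof.* A mapping that is constant in $x$ and equals a fixed unit vector with a random sign gives $\mathrm{MC}_n(\nu)\ge c\,\nu^{-1/2}$ for all $n$. In view of Theorem 4.2, it remains to treat $2\le n\le5$ and large $\nu$.

Take $N=\lfloor\nu^{1/5}\rfloor$ independent events of probability $1/2$, all with depth $\sqrt{\ln\nu/\nu}$. Condition (4.1) holds for large $\nu$. Let $L=\lfloor\log_{22}N\rfloor$. By Lemma 2.4, the frequency of each event is at least $\frac12+\frac16\sqrt{L/\nu}$ with probability at least $1/N$. The frequencies are independent, so this happens for some event with probability at least $1-1/e$. Apply (4.3). ∎

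These lower bounds also hold for the uniform distance on $B$ and for the Hausdorff distance between the graphs restricted to $B$, since both dominate $\mathbf H_B$.

For upper bounds, the nearest graph point must be allowed to lie outside $B\times\mathbb R^n$. To see this, use (4.2) with all $\nu$-element subsets of a uniform $2\nu$-point space, distinct vectors $v_k$, and depths so small that the caps $B\cap\{f_k\ge0\}$ are disjoint. Over $B$, all values of $\mathbf ES$ have norm at most $1/2$, whereas every $\nu$-point rule takes a value of norm one.

## 5. Coverings adapted to a monotone mapping

In this section $n\ge2$. From now on constants may depend on $n$, and on nothing else.

Fix $S_1,\dots,S_N\in\mathcal M_n$ and positive weights $p_i$ with sum one. Choose any single valued selections $a_i(x)\in S_i(x)$, and put
$$a=\sum_ip_ia_i,\qquad T(x)=x+a(x),\qquad\varphi_u(h)=\langle T(u+h)-T(u),h\rangle.$$
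Let $\Phi_u$ be the convex envelope of $\varphi_u$. Thus $\Phi_u(h)$ is the infimum of $\int\varphi_u\,d\mu$ over finitely supported probability measures with mean $h$, and
$$|h|^2\le\Phi_u(h)\le\varphi_u(h)\le|h|^2+2|h|.$$
For $\tau>0$ define the symmetric convex body
$$K_\tau(u)=\{h:\Phi_u(h)\le\tau,\ \Phi_u(-h)\le\tau\}.$$
Denote its norm by $\|\cdot\|_{u,\tau}$ and its inradius by $\ell_\tau(u)$. The bounds on $\Phi_u$ and its convexity give
$$\tfrac13\min\{\tau,1\}B\subset K_\tau(u)\subset\sqrt\tau B,\qquad K_\tau(u)\subset K_{\lambda\tau}(u)\subset\lambda K_\tau(u)\quad(\lambda\ge1).\tag{5.1}$$

These bodies play the role of Macbeath regions in cap coverings of convex bodies (Bárány and Larman, 1988). The idea of counting such regions through polar volumes is taken from that theory; see (Arya *et al.*, 2022). Here the mappings need not be gradients, and their rotational parts must be accounted for.

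**5.1 Lemma** (affine approximation). Let $c_1=1/(2n)$. For every $u$ and $\tau$ there are affine maps $A_i:\mathbb R^n\to\mathbb R^n$ such that, for all $x,x'\in u+c_1K_\tau(u)$ and $h\in\mathbb R^n$,
$$|A_i(x)|\le2,\qquad\sum_ip_i|\langle a_i(x)-A_i(x),h\rangle|\le C\tau\|h\|_{u,\tau},\tag{5.2}$$
$$\langle T(x)-T(x'),x-x'\rangle\le C\tau.\tag{5.3}$$

*Proof.* Choose $h_1,\dots,h_n\in K_\tau(u)$ with maximal determinant. For $v=\sum_kt_kh_k$ put $[v]=\sum_k|t_k|$. By Cramer's rule, $[v]\le n\|v\|_{u,\tau}$. For $\sigma=\pm1$ choose a finitely supported probability measure $\mu_j^\sigma$ with mean $\sigma h_j$ and $\int\varphi_u\,d\mu_j^\sigma\le2\tau$.

Fix $i$ and write
$$g(v)=a_i(u+v)-a_i(u),\qquad y_j^\sigma=\sigma\int g\,d\mu_j^\sigma,\qquad b_i=\sum_{j,\sigma}\int\langle g(v),v\rangle\,d\mu_j^\sigma(v).$$
All terms of $b_i$ are nonnegative, and $\sum_ip_ib_i\le4n\tau$. Monotonicity says that
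$$\langle g(v),v'\rangle+\langle g(v'),v\rangle\le\langle g(v),v\rangle+\langle g(v'),v'\rangle.\tag{5.4}$$
Integration against $\mu_j^\sigma\otimes\mu_k^{\sigma'}$ gives
$$\sigma\sigma'\big(\langle y_j^\sigma,h_k\rangle+\langle y_k^{\sigma'},h_j\rangle\big)\le2b_i.$$
The left sides for the four choices of signs sum to zero. Hence each has modulus at most $6b_i$.

Define a linear map by $Wh_k=y_k^{+1}$. The last estimate yields
$$|\langle y_j^\sigma,v\rangle+\langle Wv,h_j\rangle|\le6b_i[v],\qquad|\langle Wv,v\rangle|\le3b_i[v]^2.\tag{5.5}$$
Let $[v]\le1/2$ and $q=g(v)-Wv$. Integrate (5.4) in $v'$ alone against $\mu_j^\sigma$ and use (5.5):
$$\sigma\langle q,h_j\rangle\le7b_i+\langle q,v\rangle\le7b_i+\tfrac12\max_k|\langle q,h_k\rangle|.$$
Thus $|\langle q,h\rangle|\le14b_i[h]$ for all $h$.

Put $A_i(u+v)=a_i(u)+Wv$. Since $|Wv|\le2[v]$, we obtain (5.2). Finally, $[x-x']\le1$, so $\langle a_i(x)-a_i(x'),x-x'\rangle\le3b_i+28b_i$. Together with $|x-x'|^2\le\tau$, this gives (5.3). ∎

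**5.2 Lemma** (stability). There are constants $\delta\in(0,c_1]$ and $D\ge1$ such that $x\in u+\delta K_\tau(u)$ implies
$$D^{-1}K_\tau(u)\subset K_\tau(x)\subset DK_\tau(u).$$

*Proof.* If $x-u$ and $h$ belong to $\frac{c_1}2K_\tau(u)$, then $\varphi_x(\pm h)\le C\tau$ by (5.3). By (5.1), it follows that $K_\tau(u)\subset DK_\tau(x)$ for a constant $D\ge1$. Take $\delta=c_1/(2D)$. Then $u-x\in\frac{c_1}2K_\tau(x)$, so the roles of $u$ and $x$ can be exchanged. ∎

Put $\delta'=\delta/(2D^2)$. For $\tau=1,\frac12,\frac14,\dots$, choose a maximal set $\mathcal N_\tau\subset3B$ such that the bodies $u+\delta'K_\tau(u)$, $u\in\mathcal N_\tau$, are disjoint. It is finite by (5.1). The larger bodies $u+\delta K_\tau(u)$, $u\in\mathcal N_\tau$, are called the *cells of level $\tau$*.

**5.3 Lemma** (covering). The cells of each level cover $3B$. A cell of level $\tau\le1/2$ meets at most $C$ cells of level $2\tau$.

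*Proof.* For $x\in3B$, maximality shows that $x+\delta'K_\tau(x)$ meets some $u+\delta'K_\tau(u)$ with $u\in\mathcal N_\tau$. Lemma 5.2, applied twice at a common point, gives $K_\tau(x)\subset D^2K_\tau(u)$. Hence $\|x-u\|_{u,\tau}\le\delta'(1+D^2)\le\delta$.

Suppose the cell of $u\in\mathcal N_\tau$ meets the cell of $u'\in\mathcal N_{2\tau}$. The former lies in $u+\delta K$, where $K=K_{2\tau}(u)$. So $D^{-2}K\subset K_{2\tau}(u')\subset D^2K$. For all such $u'$, the bodies $u'+\delta'D^{-2}K$ are disjoint and lie in $u+(2+D^2)K$. Compare volumes. ∎

The next estimate says that thin cells are rare. It is the step that lets the upper bound reach dimension five.

**5.4 Lemma** (number of thin cells). For every level $\tau$ and every $\ell>0$,
$$\#\{u\in\mathcal N_\tau:\ell_\tau(u)\le\ell\}\le C\ell\,\tau^{-(n+1)/2}.$$

*Proof.* We use the enlargement of (Burachik *et al.*, 1997):
$$T^\tau(x)=\{z:\langle z-T(x'),x-x'\rangle\ge-\tau\ \text{ for all }x'\}.$$
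It has convex values and a closed graph. Equivalently, $z\in T^\tau(x)$ means that
$$\langle z-T(x),h\rangle\le\tau+\varphi_x(h)\quad\text{for all }h.\tag{5.6}$$
We estimate in two ways the volume of the closed set
$$\Gamma=\{(x,z):x\in4B,\ \ z\pm d\in T^\tau(x)\text{ for some }d\text{ with }|d|=\tau/(4D\ell)\}.$$

*Sections with fixed $x$.* Let $u$ be one of the points being counted, and let $x\in u+\delta'K_\tau(u)$. Put $Y=\tau\{\Phi_x\le\tau\}^\circ$, where $\circ$ denotes the polar set. By convexity of $\Phi_x$, each $y\in Y$ satisfies $\langle y,h\rangle\le\max\{\tau,\Phi_x(h)\}$ for all $h$. So $T(x)+Y\subset T^\tau(x)$ by (5.6). Also
$$\tau K_\tau(x)^\circ=\operatorname{co}(Y\cup-Y)\subset Y-Y.$$
We recall the Rogers–Shephard inequality $\operatorname{vol}(Y-Y)\le\binom{2n}n\operatorname{vol}Y$, and Mahler's bound $\operatorname{vol}K\operatorname{vol}K^\circ\ge4^n/(n!)^2$ for symmetric convex bodies (see (Schneider, 2014)). With Lemma 5.2 they give
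$$\operatorname{vol}Y\ge c\,\tau^n/\operatorname{vol}K_\tau(u).$$

Since $\ell_\tau(x)\le D\ell$, there is $q\in Y$ with $|q|\ge\tau/(D\ell)$. Every $z\in T(x)+Y/2+q/4$ satisfies $z\pm q/4\in T(x)+Y$, and so $(x,z)\in\Gamma$. Integrating over the disjoint bodies $u+\delta'K_\tau(u)$, we see that each counted point contributes at least $c\tau^n$ to $\operatorname{vol}\Gamma$.

*Sections with fixed $z$.* Taking $|h|=1$ in (5.6) shows that $|z|\le9$ on $\Gamma$. Let $z_1\in T^\tau(x_1)$, $z_2\in T^\tau(x_2)$ and $h=x_1-x_2$. Test the two inclusions at $x_1-h/4$ and $x_2+h/4$ respectively. Strong monotonicity of $T$ gives
$$\langle z_1-z_2,h\rangle\ge\langle T(x_1-h/4)-T(x_2+h/4),h\rangle-8\tau\ge|h|^2/2-8\tau.$$
Now fix $(x_2,z)\in\Gamma$ and its vector $d$. If $(x_1,z)\in\Gamma$, then $z\in T^\tau(x_1)$ by convexity. Taking $z_1=z$ and $z_2=z\pm d$, we get
$$|h|^2/2+|\langle d,h\rangle|\le8\tau.$$
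The section therefore lies in a ball of radius $4\sqrt\tau$ and in a slab of width $64D\ell$. Thus $\operatorname{vol}\Gamma\le C\ell\tau^{(n-1)/2}$, and the lemma follows. ∎

## 6. Upper bounds for weighted sums of random monotone mappings

The two lemmas below use the notation of Section 5. The first converts an estimate in the local norms into an estimate for resolvents. Its argument resembles Borel's growth lemma for increasing functions.

**6.1 Lemma.** Let $w_i\ge0$ have sum one, and put $a'=\sum_iw_ia_i$. Suppose that, for some $\varepsilon>0$ and $M\ge1$,
$$|\langle a'(x)-a(x),h\rangle|\le M\varepsilon^2\quad\text{for all }x\in3B,\ h\in K_{\varepsilon^2}(x).\tag{6.1}$$
Then $\mathbf R(\sum_ip_iS_i,\sum_iw_iS_i)\le24M\varepsilon$.

*Proof.* Let $u$ and $u+de$, with $|e|=1$ and $d\ge0$, be the values of the two resolvents at a point $z\in2B$. Both lie in $3B$. We may assume $d^2\ge16M\varepsilon^2$.

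The function $g(t)=\langle T(u+te)-z,e\rangle$ is increasing, and $g(t)\ge t$ for $t>0$. Let $t\in[d/2,3d/4]$ and $x=u+te$. Monotonicity of $\sum_iw_iS_i$ gives $\langle x+a'(x)-z,e\rangle\le0$. Hence
$$g(t)\le\langle a(x)-a'(x),e\rangle.$$
Put $\eta=2M\varepsilon^2/g(t)$, so that $\eta\le d/4$. By (6.1), $\eta e\notin K_{\varepsilon^2}(x)$. Therefore, with $G=g(t+\eta)-g(t-\eta)$,
$$\eta G=\varphi_x(\eta e)+\varphi_x(-\eta e)>\varepsilon^2.$$
This means that $G>g(t)/(2M)$. Consequently
$$\frac1{g(t-\eta)}-\frac1{g(t+\eta)}\ge\frac G{g(t)(g(t)+G)}\ge\frac1{3Mg(t)}=\frac\eta{6M^2\varepsilon^2}.$$

The intervals $(t-\eta,t+\eta)$ cover $[d/2,3d/4]$. Compactness and Vitali's covering lemma give a finite disjoint subfamily with $\sum\eta\ge d/24$. The total decrease of $1/g$ on $[d/4,\infty)$ is at most $4/d$. Thus $d/(144M^2\varepsilon^2)\le4/d$, as required. ∎

We now discard a fixed fraction of the scenarios. Repeated partial coloring is the method of (Matoušek, 1996), and its use with unequal weights follows (Siegel, 2023). Put
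$$\alpha=\frac{n+3}{3n+1}.$$

**6.2 Lemma** (reduction). If $n\ge2$ and $N\ge N_0(n)$, there are weights $w_i\ge0$ with sum one, at most $7N/8$ of them nonzero, such that
$$\mathbf R\Big(\sum_ip_iS_i,\sum_iw_iS_i\Big)\le CN^{-\alpha}.$$

*Proof.* Choose a negative power of two $\varepsilon$ with $N^{-\alpha}\le\varepsilon<2N^{-\alpha}$. We use the levels $\tau=\varepsilon^2,2\varepsilon^2,\dots,1$.

*Step 1: sizes of cells.* Put
$$\rho_\tau(u)=\tau\min\{1,\varepsilon/\ell_\tau(u)\}^{3/4}.$$
For $u\in\mathcal N_\tau$, call this number the *size* of its cell. A cell of size at least $\theta$ has $\tau\ge\theta$ and $\ell_\tau(u)\le\varepsilon(\tau/\theta)^{4/3}$. By Lemma 5.4, the number of such cells on all levels together is at most
$$C\varepsilon\theta^{-4/3}\sum_{\tau\ge\theta}\tau^{4/3-(n+1)/2}\le C\varepsilon\theta^{-(n+1)/2}.\tag{6.2}$$
Here we used $4/3<(n+1)/2$.

*Step 2: increments.* For each cell fix the affine maps of Lemma 5.1. For each $x\in3B$ and each level $\tau$, choose a cell containing $x$. Denote its center by $u_\tau$ and its affine maps by $A_i^\tau$. For $h\in K_{\varepsilon^2}(x)$ define vectors in $\mathbb R^N$ by
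$$\psi=(\langle a_i(x),h\rangle)_i,\qquad\psi^\tau=(\langle A_i^\tau(x),h\rangle)_i.$$
Then
$$\psi=\psi^1+\sum_{\varepsilon^2\le\tau\le1/2}(\psi^\tau-\psi^{2\tau})+(\psi-\psi^{\varepsilon^2}).\tag{6.3}$$
By (5.1) and Lemma 5.2, we have $|h|\le\varepsilon$ and
$$\|h\|_{u_\tau,\tau}\le\min\{D,\varepsilon/\ell_\tau(u_\tau)\},\qquad\|h\|_{u_{2\tau},2\tau}\le D\|h\|_{x,\tau}\le D^2\|h\|_{u_\tau,\tau}.$$
So (5.2) shows that the increment $v=\psi^\tau-\psi^{2\tau}$ satisfies
$$\max_i|v_i|\le4\varepsilon,\qquad\sum_ip_i|v_i|\le C\rho_\tau(u_\tau).\tag{6.4}$$
It also shows that
$$\sum_ip_i|\psi_i-\psi_i^{\varepsilon^2}|\le C\varepsilon^2.\tag{6.5}$$

*Step 3: test vectors.* For a fixed cell, the vectors $(\langle A_i(x),h\rangle)_i$ span a space of dimension at most $n(n+1)$ as $x$ and $h$ vary. By Lemma 5.3, all increments $\psi^\tau-\psi^{2\tau}$ that use a given cell of level $\tau$ therefore span a space of dimension at most $C$.

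Select a basis of this space among these increments, whose determinant is at least half of the supremum in modulus. By Cramer's rule, every such increment is a combination of the basis vectors with coefficients in $[-2,2]$. Call the basis vectors *test vectors*, and give them the size of the cell. They satisfy (6.4), and the count (6.2) holds for them with another constant.

There are at most $C$ cells of level one. So all vectors $\psi^1$, together with $(1,\dots,1)$, span a space $V$ of dimension at most $C$.

*Step 4: coloring.* Let $\mathcal I$ consist of the $\lceil N/2\rceil$ indices with the smallest $p_i$. Then $p_i\le2/N$ on $\mathcal I$. Put $\theta_*=\Lambda N\varepsilon^3$, where $\Lambda$ is a constant to be chosen. Since $\varepsilon\ge N^{-\alpha}$,
$$\varepsilon\theta_*^{-(n+1)/2}\le\Lambda^{-(n+1)/2}N.$$
We apply Theorem 2.2 to the vectors $(p_iv_i)_{i\in\mathcal I}$, where $v$ runs through the test vectors and a basis of $V$. The thresholds are:

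- $\lambda=0$ for the basis of $V$ and for test vectors of size at least $\theta_*$;
- $\lambda=4\sqrt{nj}$ for test vectors of *class* $j\ge1$, meaning those of size in $[2^{-j}\theta_*,2^{1-j}\theta_*)$.

By (6.2),
$$\sum e^{-\lambda^2/16}\le C+C\Lambda^{-(n+1)/2}N\sum_{j\ge0}2^{j(n+1)/2}e^{-nj}\le N/32$$
when $\Lambda$ and $N_0$ are large enough. Let $\chi$ be the vector given by Theorem 2.2, extended by zero outside $\mathcal I$.

For a test vector of size $\rho$, (6.4) gives $\sum_{i\in\mathcal I}p_i^2v_i^2\le C\varepsilon\rho/N$. Hence every increment $v$ belonging to a cell of class $j$ satisfies
$$\Big|\sum_i\chi_ip_iv_i\Big|\le C\sqrt{j2^{-j}\varepsilon\theta_*/N}\le C\sqrt{j2^{-j}}\,\varepsilon^2.\tag{6.6}$$
The same sum is zero for increments of cells of size at least $\theta_*$, and for $v\in V$.

*Step 5: summation.* Fix $x$ and $h$. By Lemma 5.2, $\rho_\tau(u_\tau)$ is within a factor $D$ of $\rho_\tau(x)$. By (5.1), $\rho_{2\tau}(x)\ge2^{1/4}\rho_\tau(x)$. So each class occurs at most $C$ times in (6.3). Summing (6.6) and using (6.5), we get
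$$\Big|\sum_i\chi_ip_i\langle a_i(x),h\rangle\Big|\le C\varepsilon^2.$$
After replacing $\chi$ by $-\chi$ if necessary, at least $N/8$ of its coordinates equal $-1$. Put $w_i=p_i(1+\chi_i)$. These weights are nonnegative, and they sum to one because $(1,\dots,1)\in V$. Lemma 6.1 completes the proof. ∎

**6.3 Theorem.** Under (i)–(iii), for all $n,\nu\ge1$ there is a $\nu$-point rule $Q$ such that
$$\mathbf R(Q,\mathbf ES)\le C(n)\,\nu^{-(n+3)/(3n+1)}.$$

*Proof.* By (3.1) we may assume that $\nu$ is large.

Let $n\ge2$. Theorem 3.1 provides a finite rule, possibly with very many scenarios, within distance $\nu^{-\alpha}$ of $\mathbf ES$. Apply Lemma 6.2 repeatedly until at most $\nu$ scenarios remain. At each application the number of scenarios exceeds $\nu$ and is then multiplied by at most $7/8$. By the triangle inequality for $\mathbf R$, the added error is at most $C\nu^{-\alpha}\sum_{k\ge0}(7/8)^{k\alpha}$.

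For $n=1$ take a $2/(\nu-1)$-net $Z$ of $[-2,2]$ with $\nu-1$ points, and use the selections from (3.2). The mean of the bounded random vector $(s_z(\xi))_{z\in Z}\in\mathbb R^{\nu-1}$ lies in the convex hull of its range. By Carathéodory's theorem, some $\nu$-point rule reproduces this mean exactly. The two resolvents then agree on $Z$, so $\mathbf R\le4/(\nu-1)$. ∎

Theorems 3.1, 4.2–4.4 and 6.3 together give the threshold. Below, $\asymp$ means equality up to absolute constant factors for all $\nu\ge1$.

**6.4 Theorem.** For random mappings satisfying (i)–(iii), the following holds.

(a) If $n\ge6$, then $\mathrm{OPT}_n(\nu)\asymp\mathrm{MC}_n(\nu)\asymp r_n(\nu)$.

(b) If $n=5$, then $\mathrm{OPT}_5(\nu)\asymp\nu^{-1/2}$, whereas $\mathrm{MC}_5(\nu)\asymp\sqrt{\ln(2+\nu)/\nu}$.

(c) If $n\le4$, then
$$c\,\nu^{-4/(n+3)}\le\mathrm{OPT}_n(\nu)\le C\nu^{-(n+3)/(3n+1)},\qquad\frac{\mathrm{OPT}_n(\nu)}{\mathrm{MC}_n(\nu)}\le C\nu^{-(5-n)/(6n+2)}.$$

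In particular, $\inf_\nu\mathrm{OPT}_n(\nu)/\mathrm{MC}_n(\nu)>0$ if and only if $n\ge6$.

## 7. Conclusions

For bounded random monotone mappings and the localized graph distance, we have determined the dimensions in which selection of scenarios can improve the worst case order of the Monte Carlo method (Theorem 6.4). From dimension six on it cannot, even for one fixed random subdifferential and arbitrary real weights (Theorem 4.2). In dimension five it removes exactly the logarithmic factor, and in lower dimensions it gains a power of the sample size.

Two questions remain. For $n=2,3,4$ our bounds on the optimal exponent do not meet: they leave the intervals $[5/7,4/5]$, $[3/5,2/3]$ and $[7/13,4/7]$. Also, Theorem 6.3 is an existence result with unequal weights, and we have not shown that equal weights achieve the same rates.
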